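# One Neuron Suffices: f-divergence Analysis of Generative Adversarial Networks without a Compatibility Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing f-divergence bounds for GANs with neural generators assume that the generated distributions have densities and that the discriminator can represent a function of the density ratio. We remove both assumptions. For ReLU generators with arbitrary weights, we prove that total variation is at most a constant, depending only on the architecture, times the largest discrepancy on a half-space. A discriminator with one hidden neuron therefore gives convergence in total variation at the parametric rate, even for singular distributions. If the latent dimension is $p$, then $p+2$ hidden neurons give the rate $1/n$, up to logarithms, in squared Hellinger distance, while a first layer of width less than $p$ does not. With bounded weights and Gaussian output noise, one neuron gives the rate $1/n$ in the Kullback-Leibler, Pearson $\chi^2$ and all other smooth f-divergences of polynomial growth. For the linear measuring function, no estimator can improve our almost sure rates.

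**Keywords:** discriminator, f-divergence, GAN, generator, half-space distance, ReLU network.

## 1. Introduction

A generative adversarial network (GAN) [14] fits a generator by making it indistinguishable from the data for a restricted class of discriminators. The fitted distribution should also be close to the target in a sense that does not refer to this class, and the f-divergences provide such a sense. There are two well-known reasons to doubt that it is. A small discriminator can be fooled by a distribution with small support [3]. Also, a generator with few latent variables produces singular distributions, whose f-divergences stay maximal until the supports are exactly aligned [2].

Let $\mathcal G=\{g_\theta:\mathbb R^p\to\mathbb R^{p_0},\ \theta\in\Theta\}$ be the generator class, let $Z\sim\mu$, and let $P_\theta$ be the law of $g_\theta(Z)$. Let $\nu$ be the target and $\mathcal F$ a class of discriminators $D:\mathbb R^{p_0}\to[0,1]$. We write $Ph=\int h\,dP$. For a measuring function $\phi$, the objective of [3] is

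$$d_{\mathcal F,\phi}(P,\nu)=\sup_{D\in\mathcal F}\{\nu\phi(D)+P\phi(1-D)\}-2\phi(1/2).\tag{1}$$

We omit the absolute value used in [15], which has no effect when $\phi\ge0$. In the *linear case*, $\phi(x)=x$. In the *concave case*, $\phi$ is concave, finite on $(0,1)$, and twice differentiable at $1/2$ with $\phi'(1/2)>0>\phi''(1/2)$. This covers $\log x$ and $\log(\delta+(1-\delta)x)$.

Let $\hat\nu$ be the empirical law of $n$ independent observations from $\nu$. Let $\hat P_\theta$ be that of $g_\theta(Z_1),\dots,g_\theta(Z_m)$, for an independent sample from $\mu$. A GAN estimator with tolerance $\eta\ge0$ is any measurable $\hat\theta$ with

$$d_{\mathcal F,\phi}(\hat P_{\hat\theta},\hat\nu)\le\inf_{\theta\in\Theta}d_{\mathcal F,\phi}(\hat P_\theta,\hat\nu)+\eta.\tag{2}$$

For convex $f$ with $f(1)=0$, put $d_f(P\|Q)=\int\rho_Qf(\rho_P/\rho_Q)$. The densities refer to any dominating measure, and $0f(a/0)=af'(\infty)$. The choices $|x-1|/2$, $x\log x$, $(\sqrt x-1)^2$ and $(x-1)^2$ give $d_{TV}$, $d_{KL}$, $d_H^2$ and $d_{\chi^2}$.

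Hasan and Sang [15], following Zhang et al. [26] and Liang [17], bound $d_{TV}^2$, $d_{KL}$, $d_H^2$ and $d_{\chi^2}$ with a stochastic error of order $(\log n/n)^{1/2}+(\log m/m)^{1/2}$. These bounds give convergence under a *compatibility condition*: the discriminator must represent a prescribed function of the density ratio for every generator. They propose lower bounds and the treatment of a general $f$ as future work. Compatibility has been verified for invertible generators with specially designed discriminators [4, 17]. The fast rates of [22] also need smooth invertible generators, together with growing discriminators.

Gerber et al. [13] showed that half-spaces can replace compatibility for Sobolev densities, Gaussian mixtures and discrete distributions. A ReLU generator need not belong to any of these classes. It can fold its input, collapse parts of it, and put mass on sets of several dimensions.

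The question is whether an ordinary discriminator, chosen without regard to the generator, forces convergence in f-divergence. Our main result is the inequality

$$d_{TV}(P_\theta,P_{\theta'})\le C_pN^{p+1}\sup_{H\text{ a half-space}}|P_\theta(H)-P_{\theta'}(H)|\tag{3}$$

for all ReLU generators with uniform latent variable and $N$ affine pieces. The constant depends neither on the weights nor on $p_0$. This inequality and two companions give the following almost sure rates when the target is in the model and $m\ge n$.

| Generator | Hidden discriminator neurons | Loss | Linear $\phi$ | Concave $\phi$ |
|---|---|---|---|---|
| ReLU, any weights | 1 | $d_{TV}^2$ | $\log\log n/n$ | $\log n/n$ |
| ReLU, any weights | $p+2$ | $d_H^2$, Jensen-Shannon | – | $(\log n)^{p+1}/n$ |
| ReLU or analytic, bounded weights, Gaussian noise | 1 | $d_{KL}$, $d_{\chi^2}$, smooth $d_f$ of polynomial growth | $\log\log n/n$ | $\log n/n$ |

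Section 2 shows what the estimator inherits from the objective. Section 3 contains the divergence bounds and the lower bounds. Section 4 discusses limitations and open questions.

## 2. Inequality for the GAN estimator

Constants $C,c>0$ depend only on $p$ and $\phi$ unless stated otherwise. We assume that $\mathcal F$ and $\mathcal F\circ\mathcal G$ are pointwise measurable, with pseudo-dimensions at most $V_1,V_2\in[1,\infty)$. This holds for all generators considered below and all logistic or ReLU discriminator architectures [18]. Let $\sigma(t)=1/(1+e^{-t})$.

**Definition 2.1.** A Borel function $h:\mathbb R^{p_0}\to[0,1]$ is a *test* if, for each $|t|\le1$, the function $\sigma(th)$ is the pointwise limit of a sequence in $\mathcal F$.

Each of our upper bounds uses one of the following conditions.

- **(D0)** $\sigma(w\cdot x+b)$ is a test for all $(w,b)$ near the origin.
- **(D1)** The indicator of every open half-space is a test.
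- **(D2)** The indicator of every intersection of $p+1$ open half-spaces is a test.

For affine $\ell$, we have $\sigma(M\ell-\sqrt M)\to1\{\ell>0\}$ as $M\to\infty$. So (D0) and (D1) hold once $\mathcal F$ contains the one-neuron networks $\sigma(t\sigma(w\cdot x+b))$, and (D0) needs only bounded weights. Condition (D2) needs $p+2$ hidden neurons, as one sees from $\sigma\big(M[\sum_{i=0}^p\sigma(M\ell_i-\sqrt M)-p-\frac12]\big)$. The class $\mathcal F$ may always be larger.

Put

$$\varepsilon_{n,m}=\sup_D|(\hat\nu-\nu)D|+\sup_{D,\theta}|(\hat P_\theta-P_\theta)D|,\qquad \tau=\frac{V_1\log n}n+\frac{V_2\log m}m,$$

and define the error level

$$r=\begin{cases}\inf_\theta d_{TV}(P_\theta,\nu)+\varepsilon_{n,m}+\eta&\text{in the linear case},\\ \big(\inf_\theta d_H^2(P_\theta,\nu)+\tau+\eta\big)^{1/2}&\text{in the concave case}.\end{cases}$$

Bounded classes of finite pseudo-dimension satisfy $\mathbb E\varepsilon_{n,m}^2\le C(V_1/n+V_2/m)$ [23, Theorems 2.6.7 and 2.14.1] and the uniform law of the iterated logarithm [10]. Suppose that $\nu$ is in the model, $m\ge n$, and $\eta\le n^{-1/2}$ in the linear case or $\eta=O(\tau)$ in the concave case. Then

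$$\mathbb Er^2=O\Big(\frac1n\Big),\quad r^2=O_{a.s.}\Big(\frac{\log\log n}n\Big)\ \ \text{(linear)},\qquad r^2=O\Big(\frac{\log n}n\Big)\ \ \text{(concave)}.\tag{4}$$

Finally, with $0/0=0$, let

$$\Gamma(P,\nu)=\sup_{u\in\mathcal F-1/2}\frac{((\nu-P)u)^2}{(\nu+P)u^2}.$$

The Cauchy-Schwarz inequality gives $\Gamma\le2d_H^2$.

**Lemma 2.1.** *(a) In the linear case, $|(P_{\hat\theta}-\nu)\sigma(th)|\le2r$ for all tests $h$ and all $|t|\le1$.*

*(b) In the concave case, let $n,m\ge16$. Outside an event of probability at most $n^{-2}+m^{-2}$,*

$$d_{\mathcal F,\phi}(\hat P_\theta,\hat\nu)\le C(\Gamma(P_\theta,\nu)+\tau)\quad\text{for all }\theta,\tag{5}$$

$$\big(\sqrt{P_{\hat\theta}h}-\sqrt{\nu h}\big)^2\le Cr^2\quad\text{for all tests }h.\tag{6}$$

**Proof.** (a) Here $d_{\mathcal F,\phi}(P,\nu)=\sup_D(\nu-P)D\le d_{TV}(P,\nu)$. The empirical and population objectives differ by at most $\varepsilon_{n,m}$, so $d_{\mathcal F,\phi}(P_{\hat\theta},\nu)\le2r$. Pass to pointwise limits and use $\sigma(-th)=1-\sigma(th)$.

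(b) For $u=D-1/2$, write $A=(\nu-P_\theta)u$ and $B=(\nu+P_\theta)u^2$, with empirical versions $\hat A$ and $\hat B$.

We use the uniform empirical Bernstein inequality [19, Theorem 6]. For a $[0,1]$-valued class, it states that with probability $1-\delta$ every mean exceeds its sample mean by at most $C(\sqrt{\hat v\zeta}+\zeta)$. Here $\hat v$ is the sample variance, $\zeta=\log(10\mathcal N/\delta)/n$, and $\mathcal N$ is the largest sup-norm covering number at radius $1/n$ on $2n$ points. Pseudo-dimension $V$ implies $\log\mathcal N\le CV\log n$ [1, Theorem 12.2].

Apply this to $D$, $1-D$, $u^2$ and $1-u^2$, and to their compositions with $\mathcal G$. These are 1-Lipschitz functions of $D$, and their sample variances are at most $2\hat B$. With the stated probability, for all $D$ and $\theta$,

$$|\hat A-A|+|\hat B-B|\le C\big(\sqrt{\tau\hat B}+\tau\big).\tag{7}$$

In particular, $B\le2\hat B+C\tau$ and $\hat B\le2B+C\tau$. These inequalities persist under pointwise limits of $D$.

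Let $\alpha=\phi'(1/2)$. The function $\phi(1/2)+\alpha u-\phi(1/2+u)$ is convex and is of exact order $u^2$ at zero. It is therefore at least $cu^2$ for $|u|\le1/2$ and at most $Cu^2$ for $|u|\le1/4$. So the empirical payoff $J=\hat\nu\phi(D)+\hat P_\theta\phi(1-D)-2\phi(1/2)$ satisfies

$$J\le\alpha\hat A-c\hat B\le C\sqrt{(\Gamma+\tau)\hat B}-c\hat B+C(\Gamma+\tau)\le C(\Gamma+\tau),$$

where we used $A\le\sqrt{\Gamma B}$ and (7). This proves (5).

Now take $u=\sigma(th)-1/2$. By continuity of $\phi$ on $(0,1)$, its payoff is at most the empirical objective. Since $|u|\le|t|h/4$ and $|u-th/4|\le t^2h$,

$$J\ge\alpha\hat A-C\hat B\ge\alpha A-C(B+\tau)\ge\frac\alpha4t(\nu-P_\theta)h-Ct^2(\nu+P_\theta)h-C\tau.$$

Choosing $t=c(\nu-P_\theta)h/(\nu+P_\theta)h$ with $c$ small gives

$$d_{\mathcal F,\phi}(\hat P_\theta,\hat\nu)\ge c\frac{((\nu-P_\theta)h)^2}{(\nu+P_\theta)h}-C\tau\ge c\big(\sqrt{P_\theta h}-\sqrt{\nu h}\big)^2-C\tau.$$

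Take $\theta=\hat\theta$ and use (2) and (5). ∎

In both cases it follows that

$$|P_{\hat\theta}(A)-\nu(A)|\le Cr\quad\text{whenever }1_A\text{ is a test}.\tag{8}$$

In the concave case, all later bounds for $\hat\theta$ hold outside the event in (b). By the Borel-Cantelli lemma, applied to each sample, they hold almost surely for all large $n$ and $m$.

## 3. Convergence rates in f-divergences

### 3.1. Total variation bound

Let $d_{hs}(P,Q)=\sup_H|P(H)-Q(H)|$ over open half-spaces $H$. The closest earlier result is [13, Theorem 2]. For densities on the unit ball with bounded $\beta$-Sobolev norm, it gives $d_{TV}\lesssim d_{hs}^{2\beta/(2\beta+p_0+1)}$, and that exponent is sharp. On the line, comparisons for piecewise polynomials follow by counting sign changes [6]. We obtain exponent one in every dimension, without smoothness, by using the affine invariance of $d_{hs}$ separately on each cell of a decomposition.

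**Definition 3.1.** A *piece* is the image of a measure $q(z)1_\Sigma(z)\,dz$ under an affine map $T:\mathbb R^p\to\mathbb R^{p_0}$ of any rank. Here $\Sigma$ is a $p$-simplex and $q$ is a polynomial with $0<\max_\Sigma q\le2\min_\Sigma q$. The *flat* of the piece is $T(\mathbb R^p)$. Let $\mathcal P(N,k)$ be the set of probability measures that are sums of at most $N$ pieces with $\deg q\le k$.

The bounded chambers of an arrangement of $M$ hyperplanes in $\mathbb R^j$ can be divided into at most $(2M)^j$ simplices. Indeed, the barycentric subdivision has one simplex for each chain of faces $F_0\subset\dots\subset F_j$. There are at most $M^j$ choices for their affine hulls, and then at most two choices for each $F_i$ given $F_{i-1}$.

By a *ReLU generator* we mean a network with $L$ hidden layers of width at most $W$ and a continuous piecewise linear activation with $b$ breakpoints. The weight set $\Theta$ is arbitrary, and $\mu$ is uniform on $[0,1]^p$ unless stated otherwise. Divide the cube into $p!$ simplices and apply the count above one layer at a time. This shows that every $P_\theta$ lies in $\mathcal P(N,0)$ with

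$$N=p!\,\big(2(bW+p+1)\big)^{pL}.$$

Any smaller $N$ that is valid on $\Theta$ may be used below.

**Lemma 3.1.** *For $P,Q\in\mathcal P(N,k)$, there are $K\le CN^{p+1}$ relatively open simplices $S$ of dimension at most $p$, called cells, with the following properties.*

1. *$\sum_S1_S=1$ holds $(P+Q)$-almost everywhere.*
2. *On $S$, the measures $P$ and $Q$ have polynomial densities $u$ and $v$, of degree at most $k+p$, with respect to Lebesgue measure on the affine hull of $S$. For a point, we use counting measure.*
3. *Let $x,x'\in S$ and $0<t<1$. If each barycentric coordinate of $x'$ is at least $t$ times that of $x$, then $(u+v)(x')\ge\frac12t^p(u+v)(x)$.*

**Proof.** Consider one piece whose flat $\Pi$ has dimension $j\ge1$, and let $y_0,\dots,y_p$ be the images of the vertices of $\Sigma$. As for simplex splines [20], its density at $x\in\Pi$ is a constant times the integral of $q$ over the fibre. In barycentric coordinates, the fibre is

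$$\Phi(x)=\Big\{\beta\ge0:\ \sum_l\beta_l=1,\ \sum_l\beta_ly_l=x\Big\}.$$

At most $2^{p+1}$ hyperplanes of $\Pi$ are spanned by the $y_l$. Let $x$ vary in one of their chambers, which lies either inside or outside $T(\Sigma)$. The vertices of $\Phi(x)$ correspond to the affinely independent sets $\{y_l:l\in I\}$, $|I|=j+1$, whose convex hull has $x$ in its interior. The family of these $I$ is constant on the chamber. Each vertex is affine in $x$ and has support exactly $I$, so the face lattice of $\Phi(x)$ is constant too.

Barycentric subdivision now divides $\Phi(x)$ into nondegenerate simplices whose vertices are affine in $x$. Their volumes are polynomials of degree at most $p-j$, and the means of $q$ on them are polynomials of degree at most $k$. Hence the density is a polynomial of degree at most $k+p$ on the chamber.

Suppose that the chamber lies in $T(\Sigma)$, and let $x'=tx+(1-t)y$ with $y$ in its closure. Then $\Phi(x')$ contains a translate of $t\Phi(x)$. So the density at $x'$ is at least $\frac12t^p$ times the density at $x$.

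Now consider the at most $2N$ flats of all pieces of $P$ and $Q$. A flat that is a point is taken as a cell. In any other flat $\Pi$, take the hyperplanes above for all pieces with flat $\Pi$. For each flat strictly contained in $\Pi$, add one hyperplane of $\Pi$ containing it. Divide the bounded chambers into at most $CN^p$ simplices, and take their relative interiors as cells.

A piece with flat $\Pi'\ne\Pi$ gives these cells no mass. Indeed, either $\Pi'\subset\Pi$ lies in one of the hyperplanes, or $\Pi\cap\Pi'$ is Lebesgue null in $\Pi'$. Each piece is carried by the disjoint cells of its own flat. Summing over pieces proves all three statements. ∎

For every flat $\Pi$, there is an affine function $\ell_\Pi$ with

$$\ell_\Pi=0\text{ on }\Pi,\qquad(P+Q)\big(\{\ell_\Pi=0\}\setminus\Pi\big)=0.\tag{9}$$

To see this, draw its gradient from the standard Gaussian law on the normal space of $\Pi$ and use Fubini's theorem. If $\Pi=\mathbb R^{p_0}$, take $\ell_\Pi=0$.

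For each $1\le j\le p$, fix a smooth radial probability density $\psi$ supported in the open unit ball of $\mathbb R^j$. The next proof uses the classical representation of smooth functions by Heaviside plane waves; see [16].

**Lemma 3.2.** *Let $P,Q$ be probability measures and $\lambda=P-Q$. For every flat $\Pi$ and every affine function $a$, possibly constant,*

$$|\lambda(\Pi\cap\{a>0\})|\le2d_{hs}(P,Q).\tag{10}$$

*If $1\le j\le p$ and $R:\Pi\to\mathbb R^j$ is any affine bijection, then*

$$\Big|\int_\Pi\psi(Rx)\,d\lambda(x)\Big|\le Cd_{hs}(P,Q).\tag{11}$$

**Proof.** As $s\downarrow0$, the indicator of $\{\ell_\Pi+sa>0\}$ tends to that of $\{\ell_\Pi>0\}\cup\{\ell_\Pi=0,\ a>0\}$. Subtracting $\lambda\{\ell_\Pi>0\}$ and using (9) gives (10).

Write $\hat\psi(\xi)=\Psi(|\xi|)$ with $\Psi$ an even Schwartz function. Fourier inversion in polar coordinates gives

$$\psi(y)=\int_{\mathbb S^{j-1}}G(\omega\cdot y)\,d\omega,\qquad G(t)=\frac1{2(2\pi)^j}\int_{\mathbb R}|s|^{j-1}\Psi(s)e^{ist}\,ds.$$

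The function $s|s|^{j-1}\Psi(s)$ and its derivative lie in $L^2$. Hence $(1+|t|)G'\in L^2$, and so $G'\in L^1$. Since $G(-\infty)=0$,

$$\psi(y)=\int_{\mathbb S^{j-1}}\int_{\mathbb R}G'(t)1\{\omega\cdot y>t\}\,dt\,d\omega\quad\text{for all }y\in\mathbb R^j.$$

Put $y=Rx$, integrate against $\lambda$ on $\Pi$, and apply (10). ∎

We also need Markov's inequality [25]: on a convex body of minimal width $\omega$, a polynomial satisfies $|\nabla q|\le4(\deg q)^2\sup|q|/\omega$. Shrinking the inscribed ball towards a maximum point of $|q|$ gives the following fact.

**(M)** Let $q\neq0$ have degree at most $k+p$ on the standard simplex or unit cube of dimension $j\le p$. The body contains an open ball of radius $c(k+1)^{-2}$ on which $q$ has constant sign and $|q|\ge\frac12\sup|q|$.

**Theorem 3.1.** *For all $P,Q\in\mathcal P(N,k)$, with $K\le CN^{p+1}$ as in Lemma 3.1,*

$$d_{TV}(P,Q)\le C(k+1)^{2p}K\,d_{hs}(P,Q).\tag{12}$$

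*Consequently, for every ReLU generator class, every $\mathcal F$ satisfying (D1), and every target $\nu$,*

$$d_{TV}(P_{\hat\theta},\nu)\le CN^{p+1}r.\tag{13}$$

**Proof.** We have $2d_{TV}(P,Q)=\sum_S\int_S|u-v|$. A cell that is a point contributes at most $2d_{hs}$, by (10).

For a cell of dimension $j\ge1$, choose affine coordinates in which it is the standard simplex, and express the densities in these coordinates. If $u\ne v$, let $x_0$ and $s=c(k+1)^{-2}$ be the centre and radius given by (M) for $u-v$. By (11),

$$\tfrac12s^j\sup_S|u-v|\le\Big|\int\psi\Big(\frac{x-x_0}s\Big)(u-v)(x)\,dx\Big|\le Cd_{hs}(P,Q).$$

Each cell thus contributes at most $C(k+1)^{2p}d_{hs}$, whatever its size or shape. This proves (12).

By (8), $d_{hs}(P_{\hat\theta},P_\theta)\le Cr+d_{TV}(P_\theta,\nu)$ for every $\theta$. Apply (12) and the triangle inequality. Since $d_{TV}\le d_H$, we have $\inf_\theta d_{TV}(P_\theta,\nu)\le r$ in both cases, and (13) follows. ∎

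**Remark 3.1.** In the setting of (4) with linear $\phi$, we obtain $\mathbb Ed_{TV}=O(n^{-1/2})$. The rate in [15, 17] is $(\log n/n)^{1/4}$, and it requires densities and compatibility. For a singular target, (13) forces the generator to put all but $O(r)$ of its mass exactly on the support of $\nu$.

**Remark 3.2.** The hidden neuron cannot be removed for $\phi=\log$. With $D=\sigma(w\cdot x+b)$, the payoff is concave in $(w,b)$, and its gradient at zero vanishes whenever the two means agree. Unbounded discriminator weights are also needed, since uniformly Lipschitz functions cannot separate two nearby atoms.

**Remark 3.3.** The factor $K$ in (12) has the right order. Let $p=1$, and let $T_L$ be the $L$-fold iterate of $2\min(z,1-z)$. The generators $(z,T_L(z))$ and $(z,1-T_L(z))$ have mutually singular laws, with $K=2^{L+1}$. Under both, the second coordinate is uniform. Given its value, the first is uniform on $2^L$ points, one in each dyadic interval of length $2^{-L}$. Hence $d_{hs}\le2^{-L}$.

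Some growth of the constant is also predicted by the negative results of [3, 7]. Inequality (12) limits how far such constructions can go.

### 3.2. Hellinger divergence bound

Theorem 3.1 gives $d_H^2\le2d_{TV}=O(r)$, which is already the rate of [15, 17] without their assumptions. We now improve this to nearly $r^2$. Compton and Li [8] obtain Hellinger bounds for minimum distance estimators that use all level sets of the density ratios in the model. Here simplices suffice.

Let $\Delta(P,Q)=\sup_A(\sqrt{P(A)}-\sqrt{Q(A)})^2$, where $A$ ranges over intersections of $p+1$ open half-spaces. Then $\Delta\le d_H^2$, and

$$\big(\sqrt{P(A)}-\sqrt{Q(A)}\big)^2\le\Delta(P,Q)\tag{14}$$

for every relatively open simplex $A$ of dimension $j\le p$.

To check (14), let $\Pi$ be the affine hull of $A$. For $j\ge1$, extend the barycentric coordinates to affine functions $a_0,\dots,a_j$ on $\mathbb R^{p_0}$ with sum one. By (9), the indicators of

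$$\{a_0+M\ell_\Pi>0,\ a_1-M\ell_\Pi>0,\ a_2>0,\dots,a_j>0\}$$

tend to $1_A$, $(P+Q)$-almost everywhere, as $M\to\infty$. For $j=0$, use $\{|M\ell_\Pi|<1\}$. All these sets depend on at most $p$ linear forms.

**Theorem 3.2.** *For $P,Q\in\mathcal P(N,k)$ and $0<\kappa<1$,*

$$d_H^2(P,Q)\le C(k+1)^{2p}K\log^p(e/\kappa)\,\Delta(P,Q)+C\kappa.\tag{15}$$

*Consequently, in the concave case, for every ReLU generator class, every $\mathcal F$ satisfying (D2), and every $\nu$,*

$$d_H^2(P_{\hat\theta},\nu)\le CN^{p+1}(\log n)^p\,r^2.\tag{16}$$

**Proof.** A point cell contributes at most $\Delta$. Fix a cell $S$ of dimension $j\ge1$, with barycentric coordinates $y_0,\dots,y_j$, and put $w=u+v$.

By Lemma 3.1(3), $w\ge c\sup_Sw$ on $\{\min_iy_i\ge1/(2j+2)\}$. This set has volume $2^{-j}|S|$, so $\sup_Sw\le C(P+Q)(S)/|S|$. The boundary layer $\{\min_iy_i\le\kappa\}$ therefore contributes at most $C\kappa(P+Q)(S)$ to $d_H^2$.

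Let $x$ lie outside this layer. Choose $i_0$ with $y_{i_0}(x)\ge1/(j+1)$, and use the other $y_i$ as coordinates. With $c_0=1/(2p+2)$, the point $x$ lies in a box

$$B=\prod_{i\ne i_0}[a_i,(1+c_0)a_i],$$

where each $a_i\in[\kappa/2,1]$ is an integer power of $1+c_0$. There are at most $C\log^p(e/\kappa)$ such boxes. On $B$, every barycentric coordinate, including $y_{i_0}$, lies between $1/2$ and $3/2$ times its value at $x$. Thus $B\subset S$, and $w$ varies on $B$ by a factor of at most $C$.

Put $M=\max_B|u-v|$ and $w_B=\max_Bw$. We may assume $M>0$. Then

$$\int_B(\sqrt u-\sqrt v)^2\le\int_B\frac{(u-v)^2}w\le C\frac{|B|M^2}{w_B}.$$

By (M), $B$ contains an open simplex $A$ with $|A|\ge c(k+1)^{-2p}|B|$ on which $u-v$ has constant sign and modulus at least $M/2$. By (14),

$$\Delta\ge\frac{(P(A)-Q(A))^2}{2(P+Q)(A)}\ge\frac{|A|M^2}{8w_B}.$$

So each box contributes at most $C(k+1)^{2p}\Delta$. Summing over boxes and cells proves (15).

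By (6), $\Delta(P_{\hat\theta},P_\theta)\le Cr^2+2d_H^2(P_\theta,\nu)$. Apply (15) with $\kappa=1/n\le r^2$, use the triangle inequality, and take the infimum over $\theta$. ∎

If $f$ is twice differentiable at $1$ and $f(0)+f'(\infty)<\infty$, then $f(t)-f'(1)(t-1)\le C_f(\sqrt t-1)^2$. So (16) extends to all these divergences, including Jensen-Shannon.

**Corollary 3.1.** *If $\mu$ is standard Gaussian and $n\ge16$, then (13) and (16) hold with $N^{p+1}$ replaced by $N^{p+1}(\log n)^{p(p+3)}$ and $r$ replaced by $r+1/n$.*

**Proof.** Restrict $\mu$ to $[-R,R]^p$, with $R=C\sqrt{\log n}$, and divide this cube into $C(\log n)^p$ cubes of side at most $c/R$. On each one, the density is a constant times $e^q$, where $q$ is quadratic and $|q|\le1/10$. Replace the exponential by its Taylor polynomial of order $\lceil C\log n\rceil$ and normalize.

This changes $\mu$, and hence every $P_\theta$, by at most $1/n$ in total variation. The new laws lie in $\mathcal P(CN(\log n)^p,C\log n)$. Apply (12) and (15) to them, and use the triangle inequalities for $d_{TV}$, $d_{hs}$, $d_H$ and $\sqrt\Delta$. ∎

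The discriminators behind (16) read $p$ linear forms of the data. This number cannot be reduced, however large the later layers are.

**Proposition 3.1.** *Let $2\le p\le p_0$, and consider the concave case. Suppose that $1/2\in\mathcal F$ and that each $D\in\mathcal F$ depends on at most $p-1$ linear forms. There is a fixed ReLU generator architecture with the following property. Whenever $n,m\ge16$ and $\tau\le1/25$, there is a target in the model for which, with probability at least $1-n^{-2}-m^{-2}$, some solution of (2) with $\eta=C\tau$ has $d_H^2(P_{\hat\theta},\nu)\ge c\sqrt\tau$.*

**Proof.** Work in $\mathbb R^p\subset\mathbb R^{p_0}$. Let $U$ be uniform on $[-2,2]^p$, let $I=(-1,1)^p$, and define

$$\pi_+(x)=x+(1-\max_ix_i)_+(1,\dots,1),\qquad\pi_-(x)=-\pi_+(-x).$$

Let $P$ be the average of the images of $U$ under $\pi_+$ and $\pi_-$. Then $P(I)=0$, and $P\ge U/2$ outside $I$. Put $Q_a=(1-a)P+aU$ for $0<a<1$.

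To generate $Q_a$, split the range of $z_1$ into intervals of lengths $(1-a)/2$, $a$ and $(1-a)/2$. On them, let $x_1$ run affinely from $-2$ to $2$, back to $-2$, and again to $2$. Put $x_i=4z_i-2$ for $i\ge2$, and output $\pi_+(x)$, $x$ and $\pi_-(x)$ respectively. This is a fixed continuous piecewise affine map composed with a three-piece reparametrization of $z_1$. By the max-min representation of such maps [21], one architecture realizes all $Q_a$.

Take $a=\sqrt\tau$ and $\nu=Q_a$. The set $I$ shows that $d_H^2(Q_{4a},Q_a)\ge2^{-p}a$.

On the other hand, each $u\in\mathcal F-1/2$ is constant along some direction of $\mathbb R^p$. A line meeting $I$ has length at most $2\sqrt p$ in $I$ and at least $2$ in $[-2,2]^p\setminus I$. Fubini's theorem gives $Uu^2\le CPu^2$. Hence

$$((Q_{4a}-Q_a)u)^2=9a^2((U-P)u)^2\le Ca^2Q_au^2,$$

so $\Gamma(Q_{4a},\nu)\le C\tau$. By (5), the empirical objective of $Q_{4a}$ is at most $C\tau$. Every empirical objective is nonnegative because $1/2\in\mathcal F$, so $Q_{4a}$ solves (2). ∎

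The factor $N^{p+1}$ pays for the fast rate and for uniformity over targets. For a fixed target, convergence begins much earlier.

**Theorem 3.3.** *Let $\nu\in\mathcal P(N_0,0)$. There is $C_\nu$ such that, for all $N$ and all $P\in\mathcal P(N,0)$,*

$$d_{TV}^2(P,\nu)\le C_\nu\sqrt{N\Delta(P,\nu)}.$$

*Under the conditions of (16), it follows that $d_{TV}^2(P_{\hat\theta},\nu)\le C_\nu\sqrt N\,r$.*

**Proof.** Constants may now depend on $\nu$, and we may assume $N\Delta\le1$. Apply Lemma 3.1 to $\nu$ alone. It suffices to show that $(\nu-P)_+(S)\le C(N\Delta)^{1/4}$ for each cell $S$. For points, this follows from (14). Fix another cell, with affine hull $\Pi$, and let $\rho\le C$ be the density of $\nu$ on it.

A relatively open polytope of dimension at most $p$ with at most $p+2$ facets is a disjoint union of at most $C$ relatively open simplices. For such a polytope $A$, (14) gives $|P(A)-\nu(A)|\le C(\sqrt{\Delta\nu(A)}+\Delta)$.

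On the standard simplex, polynomials of degree at most $p$ are spanned by powers of finitely many affine functions. Each power is a constant plus an integral of half-space indicators against a finite signed measure. Therefore, for every open simplex $A\subset S$ and every such polynomial $q$,

$$\Big|\int_Aq\,d(P-\nu)\Big|\le C\sup_A|q|\,\big(\sqrt{\Delta\nu(A)}+\Delta\big).\tag{17}$$

Now classify the pieces of $P$. A piece whose flat is not contained in $\Pi$ gives $S$ no mass. If its flat is strictly contained in $\Pi$, that flat meets $S$ in a $\nu$-null polytope, so the piece gives $S$ mass at most $C\Delta$. By Lemma 3.1 applied to a single normalized piece, each remaining piece is, on $S$, a sum of at most $C$ terms $q_l1_{A_l}dx$. Here $A_l\subset S$ is an open simplex and $q_l$ is a polynomial of degree at most $p$, nonnegative on $A_l$.

Let $m_l$ be the mass of such a term. Equivalence of norms gives $\sup_{A_l}q_l\le Cm_l/|A_l|$. Keep the terms with $m_l\ge4\Delta$, and call their sum $\rho'$. Then $P|_S-\rho'dx$ is a nonnegative measure of mass at most $CN\Delta$.

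For each term kept, (14) gives $C|A_l|\ge\nu(A_l)\ge m_l/4\ge\Delta$. Using $q_l\ge0$ and (17),

$$\int_S(\rho'-\rho)\rho'\le\sum_l\int_{A_l}q_l\,d(P-\nu)\le C\sum_l\frac{m_l}{|A_l|}\sqrt{\Delta|A_l|}\le C\sum_l\sqrt{m_l\Delta}\le C\sqrt{N\Delta}.$$

Again by (17),

$$\int_S(\rho-\rho')\rho\le\int_S\rho\,d(\nu-P)+CN\Delta\le C\sqrt{N\Delta}.$$

Adding gives $\int_S(\rho-\rho')^2\le C\sqrt{N\Delta}$. Since $(\nu-P)_+(S)\le\int_S|\rho-\rho'|$, the first claim follows. The second follows from (6). ∎

**Remark 3.4.** Keep $\mathcal F$ and $\nu$ fixed, and let the generator class contain $\nu$ and grow with $n$. If $m$ is large enough and $\eta\le\log n/n$, the estimator is consistent in total variation whenever $N=o(n/\log n)$.

This range is optimal up to the logarithm. If $n$ divides $m$, a generator with $O(n)$ pieces can achieve $\hat P_\theta=\hat\nu$ while putting nearly all its mass on the observations. It then solves (2) with $\eta=0$, yet its distance from an atomless target is close to one.

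### 3.3. Kullback-Leibler and Pearson $\chi^2$ divergence bounds

No discriminator gives an analogue of (12) for $d_{KL}$ or $d_{\chi^2}$. The uniform laws on $[0,1+\epsilon]$ and $[0,1]$ are close in total variation, but both divergences are infinite. In this subsection, $P_\theta$ is therefore the law of $g_\theta(Z)+\xi$, where $\xi$ is independent of $Z$ and has the standard Gaussian law $\gamma$. We regard $\xi$ as part of the latent variable. Other noise levels follow by scaling.

As in [15], $\Theta$ is now compact. We allow ReLU generators, and also generators with real-analytic activation and compactly supported $\mu$. We assume neither identifiability nor a nonsingular Fisher information.

For Gaussian mixtures with bounded mixing law, [13, Theorem 2] compares $d_{TV}$ with $d_{hs}$ up to logarithms. For finite Gaussian mixtures, [9] compares several divergences with moment differences. We show that any separating family gives a comparison with no logarithmic loss.

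The next lemma uses the Noetherian argument familiar from Bautin ideals [12] and polynomial families of distributions [5]. Watanabe [24] obtains related normal forms by resolution of singularities.

**Lemma 3.3.** *Let $\mathbb B$ be a real Banach space. Let $u:\mathbb R^d\to\mathbb B$ be such that $\ell\circ u$ is real-analytic for every $\ell\in\mathbb B^*$. For compact $E$, the set $\{u(t)/\|u(t)\|:t\in E,\ u(t)\ne0\}$ is relatively compact.*

**Proof.** It suffices to consider a convergent sequence, say $t_n\to0$, with $u(t_n)\ne0$. The ring of analytic germs at $0$ is Noetherian. So the ideal generated by all $\ell\circ u$ is generated by finitely many of them, which we collect in a vector $a=(\ell_1\circ u,\dots,\ell_J\circ u)$.

For an integer $M\ge1$, let $E_M$ consist of those $\ell$ for which $\ell\circ u=q\cdot a$ on $(-1/M,1/M)^d$, with $q$ holomorphic and $|q|\le M$ on the polydisc of radius $1/M$. These sets cover $\mathbb B^*$. They are convex and symmetric, and they are closed by Montel's theorem. By Baire's theorem, one of them contains a ball about zero.

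By Cauchy's estimates, there is thus a fixed neighbourhood of $0$ on which $\ell\circ u=q_\ell\cdot a$ for all $\|\ell\|\le1$, with $q_\ell$ uniformly bounded and uniformly Lipschitz. In particular, $\|u(t)\|$ and $|a(t)|$ are comparable there.

Pass to a subsequence along which $e_n=a(t_n)/|a(t_n)|$ converges. Then

$$\ell\big(u(t_n)/|a(t_n)|\big)=q_\ell(t_n)\cdot e_n$$

is Cauchy, uniformly in $\|\ell\|\le1$. So $u(t_n)/|a(t_n)|$ converges in $\mathbb B$ to a nonzero limit, and normalizing finishes the proof. ∎

Call a family $\mathcal H$ of bounded Borel functions *separating* if the only $v\in L^4(\gamma)$ with $\int v\,d\gamma=0$ and $\int hv\,d\gamma=0$ for all $h\in\mathcal H$ is $v=0$.

**Theorem 3.4.** *Let $f$ be twice differentiable at $1$, with $f(t)\le a(t^a+t^{-a})$ for some $a\ge1$. Every separating family contains finitely many functions $h_1,\dots,h_J$, not depending on $f$, such that*

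$$d_f(P_\theta\|P_{\theta'})\le C'\max_i|(P_\theta-P_{\theta'})h_i|^2\quad\text{for all }\theta,\theta'\in\Theta.\tag{18}$$

*Consequently, under (D0), for every target $\nu$ in the model,*

$$d_f(P_{\hat\theta}\|\nu)+d_f(\nu\|P_{\hat\theta})\le C'r^2.\tag{19}$$

*The constants $C'$ may depend on $f$, $\phi$ and the classes, but not on $\nu$, $n$ or $m$.*

**Proof.** Let $Y=g_\theta(Z)$, so that $|Y|\le R$ uniformly in $\theta$. Then

$$v_\theta(x):=\frac{dP_\theta}{d\gamma}(x)=\mathbb Ee^{x\cdot Y-|Y|^2/2}\in\big[e^{-R|x|-R^2/2},\,e^{R|x|}\big].$$

The assumptions on $f$ give $f(t)-f'(1)(t-1)\le C'(t-1)^2(t^a+t^{-a})$. Hence, by Cauchy-Schwarz,

$$d_f(P_\theta\|P_{\theta'})\le C'\int(v_\theta-v_{\theta'})^2e^{C'|x|}\,d\gamma\le C'\|v_\theta-v_{\theta'}\|_{L^4(\gamma)}^2.\tag{20}$$

For $h\in L^{4/3}(\gamma)$, the function $\tilde h(y)=\int h(x)e^{x\cdot y-y\cdot y/2}d\gamma(x)$ is entire, and $\int hv_\theta\,d\gamma=\mathbb E\tilde h(Y)$. For an analytic activation, this is analytic in $\theta$, because $Z$ has compact support.

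For a ReLU generator, it equals

$$\sum_{i=1}^Nc_i\,\mathbb E\tilde h\Big(\sum_{l=0}^p\beta_ly_{il}\Big),$$

where $\beta$ is uniform on the standard simplex, $c$ is a probability vector, and $|y_{il}|\le R$. This is analytic in the new parameter $(c,y)$, which ranges over a compact set.

In both cases, Lemma 3.3 applies to the difference of two densities in $\mathbb B=L^4(\gamma)$. The normalized differences thus lie in a compact set of unit vectors of mean zero. The open sets $\{v:\int hv\,d\gamma\ne0\}$, $h\in\mathcal H$, cover this set. Take a finite subcover. The continuous function $\max_i|\int h_iv\,d\gamma|$ then has a positive minimum there, and (20) gives (18).

It remains to check separation under (D0). Suppose that $\lambda=v\gamma$ annihilates $\sigma(w\cdot x+b)$ for all small $(w,b)$. Differentiating at $w=0$ gives $\sigma^{(|\alpha|)}(b)\int x^\alpha d\lambda=0$ for every multi-index $\alpha$. Since $\sigma$ is not a polynomial on any interval, all moments of $\lambda$ vanish. As $|\lambda|$ has exponential moments, $\lambda=0$.

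So the tests $h$ form a separating family. Differentiating at $t=0$ shows that the functions $\sigma(th)$ do too. Use the first family with (6) in the concave case, and the second with Lemma 2.1(a) in the linear case. ∎

**Remark 3.5.** In the setting of (4) with linear $\phi$, the KL and Pearson divergences are $O(1/n)$ in expectation and $O_{a.s.}(\log\log n/n)$. The bounds of [15] are of order $(\log n/n)^{1/2}$ and impose a different compatibility condition for each divergence. In (19), one estimator serves all $f$.

### 3.4. Almost sure lower bound

The iterated logarithm cannot be removed by any method. The proof adapts the change of measure of Farrell [11].

**Theorem 3.5.** *Suppose that the model contains laws $Q_t$, $0\le t\le1$, with $d_{TV}(Q_s,Q_t)\ge a|s-t|$ and $d_{\chi^2}(Q_s\|Q_t)\le A(s-t)^2$ for some $a,A>0$. Let $\tilde\nu_n$ be any sequence of possibly randomized estimators. For almost every $t$, almost surely under sampling from $Q_t$,*

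$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\;d_{TV}(\tilde\nu_n,Q_t)\ge\frac a{6\sqrt A}.$$

**Proof.** Let $n_k=100^k$ and $e_k=(\log\log n_k/(9An_k))^{1/2}$, so that $e_{k+1}<e_k/3$. Let $T_k$ minimize $s\mapsto d_{TV}(\tilde\nu_{n_k},Q_s)$. Then $a|T_k-t|\le2d_{TV}(\tilde\nu_{n_k},Q_t)$.

Fix $k_0$. Let $\pi(t)=\mathbb P_t(|T_k-t|\le e_k\text{ for all }k\ge k_0)$, with $\pi=0$ outside $[0,1]$. For fixed $t$ and $k\ge k_0$, define

$$E_k=\{|T_i-t-3e_k|\le e_i\text{ for }k_0\le i\le k\}.$$

These events are disjoint. Indeed, if $k<l$ and both $E_k$ and $E_l$ occur, then $i=k$ gives $3(e_k-e_l)\le2e_k$, which is false.

The event $E_k$ uses only $n_k$ observations. By Cauchy-Schwarz,

$$\pi(t+3e_k)^2\le(1+9Ae_k^2)^{n_k}\mathbb P_t(E_k)\le(\log n_k)\,\mathbb P_t(E_k).$$

Divide by $\log n_k$, sum over $k$, and integrate over $t$ to obtain

$$\sum_{k\ge k_0}\frac1{\log n_k}\int_{3e_k}^{1+3e_k}\pi(s)^2\,ds\le1.$$

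Since $\sum_k1/\log n_k=\infty$, we have $\pi=0$ almost everywhere. This holds for every $k_0$. So for almost every $t$, almost surely, $|T_k-t|>e_k$ infinitely often. ∎

The hypothesis holds for a single ReLU unit, with or without output noise. The generator $(z_1-s)_+/(1-s)$ has law $s\delta_0+(1-s)\mathrm{Unif}[0,1]$, and we take $s=(1+t)/3$. For a noisy analytic generator, it holds as soon as one output bias varies in an interval.

If $f''(1)>0$, convexity gives $f(t)-f'(1)(t-1)\ge c_f(t-1)^2/(t+1)$, so $d_f\ge c_fd_{TV}^2$. The almost sure rates given by (13) and (19) in the linear case are therefore optimal.

## 4. Conclusion

A discriminator need not represent density ratios for a GAN to converge in f-divergence. For ReLU generators, one hidden neuron controls total variation, including for singular distributions and unbounded weights. When $2\le p\le p_0$, the fast Hellinger rate at tolerance of order $\tau$ requires exactly $p$ linear forms. With Gaussian output noise, one neuron controls every smooth f-divergence of polynomial growth. For these models, the results supply the lower bound and the treatment of a general $f$ proposed in [15].

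Several questions remain open. The best exponent of $N$ in (3) lies between $1$ and $p+1$, and we have not determined it. The constant in Theorem 3.4 is not explicit. We do not know whether the logarithms for concave $\phi$ and for Gaussian latent variables are needed. Finally, the theorems concern approximate global minimizers of the empirical objective and do not show that gradient training finds them.

## References

[1] Anthony, M., Bartlett, P. L. (1999), *Neural Network Learning: Theoretical Foundations*, Cambridge University Press.

[2] Arjovsky, M., Bottou, L. (2017), *Towards Principled Methods for Training Generative Adversarial Networks*, ICLR.

[3] Arora, S., Ge, R., Liang, Y., Ma, T., Zhang, Y. (2017), *Generalization and Equilibrium in Generative Adversarial Nets (GANs)*, ICML.

[4] Bai, Y., Ma, T., Risteski, A. (2019), *Approximability of Discriminators Implies Diversity in GANs*, ICLR.

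[5] Belkin, M., Sinha, K. (2010), *Polynomial Learning of Distribution Families*, FOCS.

[6] Chan, S.-O., Diakonikolas, I., Servedio, R., Sun, X. (2014), *Efficient Density Estimation via Piecewise Polynomial Approximation*, STOC.

[7] Chen, S., Li, J., Li, Y., Meka, R. (2022), *Minimax Optimality (Probably) Doesn't Imply Distribution Learning for GANs*, ICLR.

[8] Compton, S., Li, J. (2026), *Density Estimation for Hellinger via Minimum-Distance Estimators: Mixtures of Gaussians, Log-Concave, and More*, arXiv:2606.11469.

[9] Doss, N., Wu, Y., Yang, P., Zhou, H. H. (2023), *Optimal Estimation of High-Dimensional Gaussian Location Mixtures*, Annals of Statistics, 51.

[10] Dudley, R. M., Philipp, W. (1983), *Invariance Principles for Sums of Banach Space Valued Random Elements and Empirical Processes*, Z. Wahrscheinlichkeitstheorie verw. Gebiete, 62.

[11] Farrell, R. H. (1964), *Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests*, Annals of Mathematical Statistics, 35.

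[12] Françoise, J.-P., Yomdin, Y. (1997), *Bernstein Inequalities and Applications to Analytic Geometry and Differential Equations*, Journal of Functional Analysis, 146.

[13] Gerber, P. R., Jiang, T., Polyanskiy, Y., Sun, R. (2023), *Density Estimation Using the Perceptron*, arXiv:2312.17701.

[14] Goodfellow, I., et al. (2014), *Generative Adversarial Nets*, NIPS.

[15] Hasan, M., Sang, H. (2025), *f-divergence Analysis of Generative Adversarial Network*, Foundations of Computing and Decision Sciences, 50(4).

[16] Kainen, P. C., Kůrková, V., Vogt, A. (2007), *A Sobolev-Type Upper Bound for Rates of Approximation by Linear Combinations of Heaviside Plane Waves*, Journal of Approximation Theory, 147.

[17] Liang, T. (2021), *How Well Generative Adversarial Networks Learn Distributions*, JMLR, 22.

[18] Macintyre, A., Sontag, E. D. (1993), *Finiteness Results for Sigmoidal "Neural" Networks*, STOC.

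[19] Maurer, A., Pontil, M. (2009), *Empirical Bernstein Bounds and Sample Variance Penalization*, COLT.

[20] Micchelli, C. A. (1980), *A Constructive Approach to Kergin Interpolation in $\mathbb R^k$: Multivariate B-Splines and Lagrange Interpolation*, Rocky Mountain Journal of Mathematics, 10.

[21] Ovchinnikov, S. (2002), *Max-Min Representation of Piecewise Linear Functions*, Beiträge zur Algebra und Geometrie, 43.

[22] Puchkin, N., Samsonov, S., Belomestny, D., Moulines, E., Naumov, A. (2024), *Rates of Convergence for Density Estimation with Generative Adversarial Networks*, JMLR, 25.

[23] van der Vaart, A. W., Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

[24] Watanabe, S. (2009), *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.

[25] Wilhelmsen, D. R. (1974), *A Markov Inequality in Several Dimensions*, Journal of Approximation Theory, 11.

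[26] Zhang, P., Liu, Q., Zhou, D., Xu, T., He, X. (2018), *On the Discrimination-Generalization Tradeoff in GANs*, ICLR.
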